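\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rms}[1]{\|#1\|_T}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Momentum in Stochastic Difference-of-Convex Optimization:\\ A Proof by Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chayti and Jaggi proved that a damped difference-of-convex algorithm with constant batch size
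finds an $\eps$-stationary point of $F=G-H+r_1-r_2$ after $\mathcal O(\eps^{-4})$ stochastic
gradients of $H$ with Polyak momentum, and after $\mathcal O(\eps^{-3})$ with momentum-based
variance reduction (MVR). Their proof bounds the steps by the estimator error, bounds the error by
the steps, and solves the coupled system. We show that Polyak momentum needs no such coupling. The
noise-free part of the momentum vector is the slope of an affine minorant of $H$, so it defines a
majorant of $F$. One telescoping sum on this majorant bounds the steps and the bias together, and
only a moving average of centred noise is left to estimate. The resulting bound holds for every
stepsize and every momentum parameter in $(0,1]$, and the same descent inequality also serves for
MVR. We recover both rates, in both stationarity criteria, with the original assumptions,
parameters and constants.
\end{abstract}

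\section{Introduction}
\label{sec:intro}

This note concerns the online difference-of-convex (DC) program
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n}\;F(x):=G(x)-H(x)+r_1(x)-r_2(x),
\end{equation}
in which $G+r_1$, $H$ and $r_2$ are convex and $\nabla H$ can only be sampled. The DC algorithm
(DCA) replaces $H+r_2$ by a tangent and minimizes the resulting convex majorant of $F$.
Momentum-based DCA (MDCA), due to \citet{CJ}, uses a momentum estimate of $\nabla H$ and moves only
part of the way to the minimizer. Their main result (Theorems~1--4 of their paper) is that MDCA
has sample complexity $\mathcal O(\eps^{-4})$ with Polyak momentum and $\mathcal O(\eps^{-3})$
with MVR, at any fixed batch size.

Our proof starts from one observation: \emph{an average of old tangents of a convex function still
lies below that function}. Outdated gradients of $H$ therefore still give a majorant of $F$, and
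they need not be counted as errors in the descent inequality.

\paragraph{Stochastic DC: existing analyses.}
Deterministic DCA has a very short complexity proof \citep{GT}. In the stochastic case,
\citet{LeThi} study schemes that average past subgradients, and \citet{Nguyen} use variance
reduction with occasional large batches. For MDCA, \citet{CJ} telescope a descent inequality and a
variance--drift recursion, and then eliminate one sum between the two. The elimination requires
the stepsize to be small compared with the momentum parameter. \citet{GRS} had combined the same
pair of estimates into a Lyapunov function for proximal gradient with momentum, under a similar
restriction. That is the most economical earlier argument we know for a result of this kind.

\paragraph{Momentum and averaged models.}
The closest precursor of our argument is the stochastic majorization--minimization scheme of
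\citet{Mairal}; see \citet{Lyu} for rates in that framework. Three of our devices appear in
Mairal's nonconvex analysis: surrogates are averaged recursively, the averaging step controls the
surrogate gap, and a small nonnegative smooth gap has a small gradient. He averages
\emph{sampled} surrogates, which majorize only an empirical risk, and reaches an asymptotic
conclusion through uniform convergence on a compact set. We average \emph{exact} tangents, which
the algorithm never sees, and so majorize $F$ itself. The reading of momentum as the slope of an
averaged linear model is also used by \citet{MoMo}. Splitting the momentum error into lag and
noise is familiar from \citet{CM}, and our estimate of the MVR noise is that of \citet{CO}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove a \textbf{descent inequality on an averaged majorant} (Lemma~\ref{lem:descent}) in
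which the momentum bias stands on the left-hand side, next to the steps.
\item The Polyak rate follows by \textbf{direct substitution} (Theorem~\ref{thm:polyak}), with no
drift recursion, no elimination and no Lyapunov weight to choose. This argument needs neither a
stepsize restriction nor strong convexity of $H+r_2$. It gives the bound of \citet{CJ} within a
factor $3$, and a short calculation with the same majorant removes that factor
(Appendix~\ref{app:constants}).
\item The MVR rate (Theorem~\ref{thm:mvr}) uses the case of Lemma~\ref{lem:descent} without
averaging. Here the usual absorption step remains.
\end{itemize}

\paragraph{Notation.}
Norms are Euclidean. For a random sequence $v=(v^t)$ and a horizon $T$, put
$\rms{v}^2:=\frac1T\sum_{t=0}^{T-1}\E\|v^t\|^2$. This is an $L^2$ norm, so it obeys the triangle
and Cauchy--Schwarz inequalities.

\section{Setup, assumptions, and stationarity criteria}
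\label{sec:setup}

\subsection{Assumptions}

The hypotheses are those of \citet{CJ}. The first two are in force throughout.

\begin{assumption}[DC structure]
\label{a:dc}
The function $f:=G+r_1$ is proper, closed and $\rho_1$-strongly convex. The functions $H$ and
$r_2$ are finite and convex, and their sum is $\rho_2$-strongly convex, where
$0<\rho_2\le\rho_1$. Moreover $x^0\in\dom f$ and $F^*:=\inf F>-\infty$. Set
$\rho:=\rho_1+\rho_2\le2\rho_1$ and $\Delta_0:=F(x^0)-F^*$.
\end{assumption}

\begin{assumption}[Oracle]
\label{a:oracle}
$H$ has an $L$-Lipschitz gradient. At every $x$, the sample gradient $\nabla h_\xi(x)$ has mean
$\nabla H(x)$ and satisfies $\E_\xi\|\nabla h_\xi(x)-\nabla H(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Critical distance only]
\label{a:r2}
$r_2$ has an $L_{r_2}$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[MVR only]
\label{a:avg}
$\E_\xi\|\nabla h_\xi(x)-\nabla h_\xi(y)\|^2\le L^2\|x-y\|^2$ for any two points $x,y$.
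\end{assumption}

\subsection{Stationarity criteria}

The \emph{critical distance}, available under Assumption~\ref{a:r2}, is
\[
\mathcal D(x):=\dist\bigl(\nabla H(x)+\nabla r_2(x),\,\partial f(x)\bigr).
\]
The \emph{DCA residual} at $x$, for a subgradient $w\in\partial r_2(x)$, is
\[
R(x;w):=\|\bar x(x,w)-x\|^2,\qquad
\bar x(x,w):=\arg\min_y\bigl\{f(y)-\ip{\nabla H(x)+w}{y}\bigr\}.
\]
Any upper bound on $R(x;w)$ also bounds $R_{\min}(x):=\min_{w\in\partial r_2(x)}R(x;w)$.

\section{Algorithm}
\label{sec:algorithm}

Fix a stepsize $\eta\in(0,1]$ and a momentum parameter $\alpha\in(0,1]$, and write
$\beta:=1-\alpha$. Let $\hat\nabla_t(x)$ be the mean of $\nabla h_\xi(x)$ over the $t$-th batch.
Each batch consists of fresh independent samples, $b_0$ of them for $t=0$ and $b$ for $t\ge1$.
MDCA starts from $g^0:=\hat\nabla_0(x^0)$. For $t=0,\dots,T-1$ it selects any
$w^t\in\partial r_2(x^t)$, measurably in the past, and computes
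\begin{align*}
\tilde x^{t+1}&:=\arg\min_y\Psi^t(y),\qquad \Psi^t(y):=f(y)-\ip{g^t+w^t}{y},\\
x^{t+1}&:=x^t+\eta d^t,\qquad d^t:=\tilde x^{t+1}-x^t,\\
g^{t+1}&:=
\begin{cases}
\beta g^t+\alpha\hat\nabla_{t+1}(x^{t+1})&\text{(Polyak)},\\
\beta\bigl(g^t-\hat\nabla_{t+1}(x^t)\bigr)+\hat\nabla_{t+1}(x^{t+1})&\text{(MVR)}.
\end{cases}
\end{align*}
The iterates stay in the convex set $\dom f$. With $\tau$ independent and uniform on
$\{0,\dots,T-1\}$, the output is $\tilde x^{\tau+1}$ for the first criterion and
$(x^\tau,w^\tau)$ for the second. To treat both at once, let $(\M,\kappa)$ denote either of the
pairs
\begin{equation}
\label{eq:M}
\bigl(\E\,\mathcal D(\tilde x^{\tau+1})^2,\ L+L_{r_2}\bigr)\quad
\text{(under Assumption~\ref{a:r2})},
\qquad\text{or}\qquad
\bigl(\rho_1^2\,\E R(x^\tau;w^\tau),\ \rho_1\bigr).
\end{equation}

\section{Analysis: noise, descent, and the averaged majorant}
\label{sec:analysis}

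Let $H_t(x):=H(x^t)+\ip{\nabla H(x^t)}{x-x^t}$ be the exact tangent at $x^t$. Put $\theta:=\alpha$
for Polyak and $\theta:=1$ for MVR, and average the tangents:
\[
\ell^0:=H_0,\qquad \ell^{t+1}:=(1-\theta)\ell^t+\theta H_{t+1}.
\]
Each $\ell^t$ is affine, and $\ell^t\le H$ by convexity. Its slope $m^t$ satisfies
$m^{t+1}=(1-\theta)m^t+\theta\nabla H(x^{t+1})$. This slope splits the estimator error into a
\emph{noise} $z^t$ and a \emph{lag} $p^t$:
\[
e^t:=g^t-\nabla H(x^t)=z^t+p^t,\qquad z^t:=g^t-m^t,\qquad p^t:=m^t-\nabla H(x^t).
\]
Note that $p^0=0$, and that $p\equiv0$ for MVR. Finally, set
\[
V^0:=\E\|e^0\|^2\le\frac{\sigma^2}{b_0},\qquad S:=\frac{V^0}{\alpha T}+\frac{\alpha\sigma^2}{b}.
\]

\subsection{Noise bound}

\begin{lemma}[Averaged noise]
\label{lem:noise}
For both estimators $\rms z$ is finite. For Polyak momentum, $\rms z^2\le S/(2-\alpha)\le S$. For
MVR, under Assumption~\ref{a:avg}, $\rms z^2\le3S+\frac{3\eta^2L^2}{4\alpha b}\rms d^2$.
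\end{lemma}

\begin{proof}
With $\zeta:=\hat\nabla_{t+1}-\nabla H$, subtracting the update of $m^t$ from that of $g^t$ gives
\[
z^{t+1}=\beta z^t+u^t,\qquad
u^t=\begin{cases}
\alpha\zeta(x^{t+1})&\text{(Polyak)},\\
\alpha\zeta(x^{t+1})+\beta\bigl(\zeta(x^{t+1})-\zeta(x^t)\bigr)&\text{(MVR)}.
\end{cases}
\]
The vectors $x^t$, $x^{t+1}$ and $z^t$ are fixed before batch $t+1$ is drawn. So $u^t$ is
conditionally centred and square integrable, and
$\E\|z^{t+1}\|^2=\beta^2\E\|z^t\|^2+\E\|u^t\|^2<\infty$. Since $z^0=e^0$ and
$1-\beta^2=\alpha(2-\alpha)$, averaging over $t$ yields
\[
\alpha(2-\alpha)\rms z^2\le V^0/T+\rms u^2 .
\]
For Polyak, insert $\rms u^2\le\alpha^2\sigma^2/b$. For MVR, $\zeta(x^{t+1})-\zeta(x^t)$ is
conditionally a mean of $b$ independent centred terms, each of variance at most
$L^2\eta^2\|d^t\|^2$. The inequality $\|v+v'\|^2\le3\|v\|^2+\frac32\|v'\|^2$ then gives
$\rms u^2\le\bigl(3\alpha^2\sigma^2+\frac32\beta^2\eta^2L^2\rms d^2\bigr)/b$, and
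$\beta^2/(2-\alpha)\le\frac12$ finishes the proof.
\end{proof}

\subsection{Descent on the majorant}

\begin{lemma}[The noise bounds both steps and lag]
\label{lem:descent}
For all $\eta,\alpha\in(0,1]$,
\begin{equation}
\label{eq:descent}
\frac{\eta\rho_1}{4}\rms d^2+\frac{\theta}{2L}\rms p^2
\;\le\;\frac{\Delta_0}{T}+\frac{\eta}{\rho_1}\rms z^2 .
\end{equation}
(If $L=0$, then $p\equiv0$ and its term is omitted.)
\end{lemma}

\begin{proof}
The gap $\Gamma^t:=H-\ell^t$ is nonnegative, so $F+\Gamma^t=f-r_2-\ell^t$ majorizes $F$. Its value
$\Phi^t:=F(x^t)+\Gamma^t(x^t)$ satisfies $\Phi^0=F(x^0)$ and $\Phi^T\ge F^*$. The new tangent
touches $H$ at $x^{t+1}$, so $\Gamma^{t+1}(x^{t+1})=(1-\theta)\Gamma^t(x^{t+1})$. As $\ell^t$ has
slope $g^t-z^t$, we obtain the identity
\begin{equation}
\label{eq:identity}
\Phi^{t+1}-\Phi^t=\bigl[\Psi^t(x^{t+1})-\Psi^t(x^t)\bigr]+\eta\ip{z^t}{d^t}
-\theta\,\Gamma^t(x^{t+1})-B^t,
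\end{equation}
where $B^t:=r_2(x^{t+1})-r_2(x^t)-\eta\ip{w^t}{d^t}\ge0$.

The function $\Psi^t$ is $\rho_1$-strongly convex with minimizer $\tilde x^{t+1}$, so
\begin{equation}
\label{eq:step}
\Psi^t(x^{t+1})-\Psi^t(x^t)
\le\eta\bigl[\Psi^t(\tilde x^{t+1})-\Psi^t(x^t)\bigr]-\tfrac{\rho_1}{2}\eta(1-\eta)\|d^t\|^2
\le-\tfrac{\rho_1}{2}\eta(2-\eta)\|d^t\|^2 .
\end{equation}
The function $\Gamma^{t+1}$ is nonnegative and $L$-smooth, and its gradient at $x^{t+1}$ is
$-p^{t+1}$. A gradient step therefore shows
\[
0\le\Gamma^{t+1}\bigl(x^{t+1}+p^{t+1}/L\bigr)
\le\Gamma^{t+1}(x^{t+1})-\tfrac1{2L}\|p^{t+1}\|^2
\le\Gamma^{t}(x^{t+1})-\tfrac1{2L}\|p^{t+1}\|^2 .
\]
Insert these two bounds in \eqref{eq:identity}, and use $2-\eta\ge1$ and
$\ip{z^t}{d^t}\le\|z^t\|^2/\rho_1+\rho_1\|d^t\|^2/4$:
\[
\frac{\eta\rho_1}{4}\|d^t\|^2+\frac{\theta}{2L}\|p^{t+1}\|^2
\le\Phi^t-\Phi^{t+1}+\frac{\eta}{\rho_1}\|z^t\|^2 .
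\]
Sum over $t<T$, recall that $p^0=0$ and $\Phi^0-\Phi^T\le\Delta_0$, and take expectations.
\end{proof}

\subsection{Convergence rates in both criteria}

We pass from steps and errors to stationarity in the same way as \citet{CJ}.

\begin{lemma}[Stationarity bound]
\label{lem:criteria}
For either pair in \eqref{eq:M}, $\M\le(\kappa\rms d+\rms e)^2$.
\end{lemma}

\begin{proof}
Optimality gives $g^t+w^t=\nabla H(x^t)+w^t+e^t\in\partial f(\tilde x^{t+1})$. Under
Assumption~\ref{a:r2}, it follows that
$\mathcal D(\tilde x^{t+1})\le(L+L_{r_2})\|d^t\|+\|e^t\|$. For the residual, $\bar x:=\bar
x(x^t,w^t)$ satisfies $\nabla H(x^t)+w^t\in\partial f(\bar x)$. Strong monotonicity of
$\partial f$ gives $\rho_1\|\bar x-\tilde x^{t+1}\|\le\|e^t\|$, whence
$\rho_1\|\bar x-x^t\|\le\rho_1\|d^t\|+\|e^t\|$. Take $\rms\cdot$ in each case.
\end{proof}

In the two stepsizes below, $\eta=1$ is understood when $L=0$.

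\begin{theorem}[Polyak rate]
\label{thm:polyak}
Run MDCA with Polyak momentum and any $\alpha\in(0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\eta\in(0,1]$,
\begin{equation}
\label{eq:polyak-all}
\M\le8\Bigl(\frac{\kappa^2}{\eta\rho_1}+\frac L\alpha\Bigr)
\Bigl(\frac{\Delta_0}{T}+\frac{\eta S}{\rho_1}\Bigr)+4S .
\end{equation}
\item For $\eta=\min\{1,\alpha\rho/(4L)\}$,
\begin{equation}
\label{eq:polyak}
\M\le\frac{C_1(V^0+L\Delta_0)}{\alpha T}+\frac{8\kappa^2\Delta_0}{\rho T}
+\frac{C_2\,\alpha\sigma^2}{b},
\qquad C_1:=\frac{128\kappa^2}{3\rho^2}+\frac83,\quad C_2:=\frac{32\kappa^2}{3\rho^2}+\frac83 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:criteria} gives $\M\le2\kappa^2\rms d^2+4\rms p^2+4\rms z^2$. Bound $\rms d^2$ and
$\rms p^2$ by \eqref{eq:descent}, and then use $\rms z^2\le S$. This proves (a).

For the stepsize in (b) we have $1/\eta\le1+4L/(\alpha\rho)$ and $\eta L/\alpha\le\rho/4$. Since
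$\rho_1\ge\rho/2$, part (a) gives
\[
\M\le\Bigl(\frac{64\kappa^2}{\rho^2}+8\Bigr)\frac{L\Delta_0}{\alpha T}
+\frac{16\kappa^2\Delta_0}{\rho T}+\Bigl(\frac{32\kappa^2}{\rho^2}+8\Bigr)S ,
\]
which is at most three times the right-hand side of \eqref{eq:polyak}.
Appendix~\ref{app:constants} removes the factor three.
\end{proof}

\begin{remark}[No stepsize restriction]
The elimination in \citet{CJ} needs $\eta<\alpha\rho/(2L)$, whereas \eqref{eq:polyak-all} has no
such threshold. For example, $\alpha=T^{-1/2}$ and $\eta=T^{-1/4}$ still give $\M\to0$, although
$\eta/\alpha\to\infty$. Part (a) also makes no use of $\rho_2$.
\end{remark}

\begin{theorem}[MVR rate]
\label{thm:mvr}
Under Assumption~\ref{a:avg}, run MDCA with MVR, any $\alpha\in(0,1]$, and
$\eta=\min\{1,\rho\sqrt{\alpha b}/(4L)\}$. Then, with $C_3:=384\kappa^2/\rho^2+24$,
\begin{equation}
\label{eq:mvr}
\M\le C_3\Bigl(\frac{V^0}{\alpha T}+\frac{L\Delta_0}{\sqrt{\alpha b}\,T}
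+\frac{\alpha\sigma^2}{b}\Bigr)+\frac{16\kappa^2\Delta_0}{\rho T}.
\end{equation}
\end{theorem}

\begin{proof}
Here $z=e$, and \eqref{eq:descent} reads
$\rms d^2\le4\Delta_0/(\eta\rho_1T)+4\rms e^2/\rho_1^2$. Put
$W:=L\Delta_0/(\sqrt{\alpha b}\,T)$. Since $\eta L/\sqrt{\alpha b}\le\rho_1/2$,
Lemma~\ref{lem:noise} gives $\rms e^2\le3S+\frac32W+\frac34\rms e^2$, that is,
$\rms e^2\le12S+6W$. By Lemma~\ref{lem:criteria}, $\rho_1\ge\rho/2$ and
$1/\eta\le1+4L/(\rho\sqrt{\alpha b})$,
\[
\M\le2\kappa^2\rms d^2+2\rms e^2
\le\frac{16\kappa^2\Delta_0}{\rho T}+\frac{64\kappa^2}{\rho^2}W
+\Bigl(\frac{32\kappa^2}{\rho^2}+2\Bigr)(12S+6W).
\]
The coefficients of $S$ and $W$ are both at most $C_3$.
\end{proof}

It remains to choose $\alpha$, which we do as \citet{CJ} do. Constants hidden in $\mathcal O$ and
$\lesssim$ depend only on $\kappa$ and $\rho$. If $L$ or $\Delta_0$ vanishes, replace it by a
positive upper bound. If $\sigma=0$, the choice $\alpha=1$ makes both bounds of order $1/T$.

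\begin{corollary}[Sample complexity]
\label{cor:complexity}
Let $\sigma>0$ and $L\Delta_0>0$, and put $A:=V^0+L\Delta_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In Theorem~\ref{thm:polyak}(b), take $\alpha=\min\{1,\sqrt{C_1bA/(C_2\sigma^2T)}\}$. Then
\[
\M\le2\sqrt{\frac{C_1C_2A\sigma^2}{bT}}+\frac{2C_1A}{T}+\frac{8\kappa^2\Delta_0}{\rho T},
\]
so $\M\le\eps^2$ whenever
$T\ge\max\{36C_1C_2A\sigma^2/(b\eps^4),\,6C_1A/\eps^2,\,24\kappa^2\Delta_0/(\rho\eps^2)\}$.
For small $\eps$, the number of sample gradients is
$\mathcal O(\sigma^2(\sigma^2+L\Delta_0)\eps^{-4})$ if $b_0=1$, and
$\mathcal O(L\Delta_0\sigma^2\eps^{-4})$ if $b_0=\lceil\sigma^2/(L\Delta_0)\rceil$.
\item In Theorem~\ref{thm:mvr}, let
$\eps\lesssim\min\{\sigma/\sqrt b,\,L\Delta_0/\sigma,\,\rho L\sigma/b\}$ and take
\[
T=\Bigl\lceil\frac{cL\Delta_0\sigma}{b\eps^3}\Bigr\rceil,\qquad
\alpha=\Bigl(\frac{\sqrt b\,L\Delta_0}{2\sigma^2T}\Bigr)^{2/3},\qquad
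b_0=\Bigl\lceil\frac{\sigma^3}{L\Delta_0\eps}\Bigr\rceil
\]
with a large enough constant $c$. Then $\alpha\le1$ and $\M\le\eps^2$, and the number of sample
gradients is $2Tb+b_0=\mathcal O(L\Delta_0\sigma\eps^{-3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\alpha<1$, the first and last terms of \eqref{eq:polyak} are equal. If $\alpha=1$, the
last is at most the first. This gives the display, and the condition on $T$ makes each of its
terms at most $\eps^2/3$. The counts follow from $V^0\le\sigma^2/b_0$.

(ii) Let $\mu:=(L\Delta_0\sigma/(2bT))^{1/3}\le(2c)^{-1/3}\eps$. Then $\alpha=b\mu^2/\sigma^2$,
which is at most $1$ for large $c$. The three terms in the parentheses of \eqref{eq:mvr} are at
most $2\eps\mu$, $2\mu^2$ and $\mu^2$, and
$\Delta_0/(\rho T)\le b\eps^3/(c\rho L\sigma)\lesssim\eps^2/c$. Hence $\M\le\eps^2$ for large $c$.
The conditions on $\eps$ also make $b$ and $b_0$ of order at most $L\Delta_0\sigma\eps^{-3}$.
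\end{proof}

For the first pair in \eqref{eq:M}, the bounds \eqref{eq:polyak} and \eqref{eq:mvr}, together with
Corollary~\ref{cor:complexity}, are Theorems~1 and~2 of \citet{CJ}. For the second pair, divide the
bounds by $\rho_1^2$ and ask for $\M\le\rho_1^2\eps^2$; in (ii) this only changes $c$. The result
is their Theorems~3 and~4, whose constants $K_i$ equal $C_i/\rho_1^2$ for $i=1,2$.

\section{Discussion and Conclusion}

\paragraph{Why the proof is shorter.}
When progress is measured by $F$, the lag of Polyak momentum is an error. It grows with the steps
and in turn enlarges them, so the two must be estimated jointly. When progress is measured by the
averaged majorant, each momentum update \emph{lowers} the potential by at least
$\alpha\|p^{t+1}\|^2/(2L)$. Only sampling noise can raise the potential, and the bound on that
noise does not involve the iterates.

\paragraph{Limitations.}
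The argument depends on the convexity of $H$. For MVR the noise estimate does involve the steps,
and our proof is a compact form of the known one. We have treated the main, exact-solve theorems
of \citet{CJ}, and not their extensions to inexact solves or to the single-loop method.

\begin{thebibliography}{10}

\bibitem[Chayti and Jaggi(2026)]{CJ}
E.~M. Chayti and M.~Jaggi.
Stochastic difference-of-convex optimization with momentum.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2510.17503.

\bibitem[Cutkosky and Mehta(2020)]{CM}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, 2020.

\bibitem[Cutkosky and Orabona(2019)]{CO}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019. arXiv:1905.10018.

\bibitem[Gao et~al.(2024)]{GRS}
Y.~Gao, A.~Rodomanov, and S.~U. Stich.
Non-convex stochastic composite optimization with Polyak momentum.
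arXiv:2403.02967, 2024.

\bibitem[Gratton and Toint(2026)]{GT}
S.~Gratton and Ph.~L. Toint.
Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple
proof. arXiv:2601.15970, 2026.

\bibitem[Le~Thi et~al.(2019)]{LeThi}
H.~A. Le~Thi, V.~N. Huynh, T.~Pham~Dinh, and H.~P.~H. Luu.
Stochastic difference-of-convex algorithms for solving nonconvex optimization problems.
arXiv:1911.04334, 2019.

\bibitem[Lyu(2022)]{Lyu}
H.~Lyu.
Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates.
arXiv:2201.01652, 2022.

\bibitem[Mairal(2013)]{Mairal}
J.~Mairal.
Stochastic majorization-minimization algorithms for large-scale optimization.
In \emph{NIPS}, 2013. arXiv:1306.4650.

\bibitem[Nguyen et~al.(2025)]{Nguyen}
A.~D. Nguyen, A.~Yurtsever, S.~Sra, and K.-C. Toh.
Improved rates for stochastic variance-reduced difference-of-convex algorithms.
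arXiv:2509.11657, 2025.

\bibitem[Schaipp et~al.(2023)]{MoMo}
F.~Schaipp, R.~Ohana, M.~Eickenberg, A.~Defazio, and R.~M. Gower.
MoMo: Momentum models for adaptive learning rates.
arXiv:2305.07583, 2023.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:polyak}(b) with the stated constants}
\label{app:constants}

We return to \eqref{eq:identity}, with $\theta=\alpha$, and keep the curvature $\rho_2$ that was
discarded. Write $\lambda:=\eta L/\alpha\le\rho/4$ and
$\delta:=\alpha-\alpha^3=\alpha\beta(1+\alpha)\le\frac12$. All norms below are finite by
Lemmas~\ref{lem:noise} and~\ref{lem:descent}.

\smallskip\noindent\textbf{Step 1 (steps).}
Let $B_H^t:=(H-H_t)(x^{t+1})$. Smoothness gives $B_H^t\le\frac L2\eta^2\|d^t\|^2$, and strong
convexity of $H+r_2$ gives $B_H^t+B^t\ge\frac{\rho_2}2\eta^2\|d^t\|^2$. The tangent $H_t$ has
weight at least $\alpha$ in $\ell^t$, so $\Gamma^t(x^{t+1})\ge\alpha B_H^t$. Hence
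\[
\alpha\Gamma^t(x^{t+1})+B^t\ge(B_H^t+B^t)-(1-\alpha^2)B_H^t
\ge\tfrac\eta2(\eta\rho_2-\delta\lambda)\|d^t\|^2 .
\]
Since $(2-\eta)\rho_1+\eta\rho_2\ge\rho$, relations \eqref{eq:identity} and \eqref{eq:step} yield
$\Phi^{t+1}-\Phi^t\le\eta\ip{z^t}{d^t}-\frac{\eta\rho}{8}(4-\delta)\|d^t\|^2$. Summing and using
Young's inequality,
\[
(4-\delta)\rms d^2\le\frac{8\Delta_0}{\eta\rho T}+\frac8\rho\rms z\rms d
\le\frac{8\Delta_0}{\eta\rho T}+(1+\alpha^3)\rms d^2+\frac{16\rms z^2}{(1+\alpha^3)\rho^2}.
\]
Now $\rms z^2\le S/(2-\alpha)$ and $(1+\alpha^3)(2-\alpha)\ge2-\delta\ge\frac32$, so
\[
(3-\alpha)\rms d^2\le Z:=\frac{8\Delta_0}{\eta\rho T}+\frac{32S}{3\rho^2}.
\]

\smallskip\noindent\textbf{Step 2 (lag).}
We have $p^0=0$ and $p^{t+1}=\beta\bigl(p^t+\nabla H(x^t)-\nabla H(x^{t+1})\bigr)$. The triangle
inequality gives $\rms p\le\beta(\rms p+\eta L\rms d)$, that is, $\rms p\le\beta\lambda\rms d$.

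\smallskip\noindent\textbf{Step 3 (conclusion).}
Apply Lemma~\ref{lem:criteria}, and then Cauchy--Schwarz with weights $1,1,\beta$, whose sum is
$3-\alpha\le2(2-\alpha)$:
\[
\M\le\bigl(\kappa\rms d+\rms z+\beta\lambda\rms d\bigr)^2
\le(3-\alpha)\bigl(\kappa^2\rms d^2+\rms z^2+\beta\lambda^2\rms d^2\bigr)
\le(\kappa^2+\lambda^2)Z+2S .
\]
From $\lambda=\eta L/\alpha\le\rho/4$ we get $\lambda^2Z\le2L\Delta_0/(\alpha T)+\frac23S$.
Together with $1/\eta\le1+4L/(\alpha\rho)$, this gives
\[
\M\le\Bigl(\frac{32\kappa^2}{\rho^2}+2\Bigr)\frac{L\Delta_0}{\alpha T}
+\frac{8\kappa^2\Delta_0}{\rho T}+C_2\Bigl(\frac{V^0}{\alpha T}+\frac{\alpha\sigma^2}{b}\Bigr).
\]
Both $32\kappa^2/\rho^2+2$ and $C_2$ are at most $C_1$, and \eqref{eq:polyak} follows. \qed

\end{document}
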